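\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ts}{T_{\mathrm{sym}}}
\newcommand{\Tc}{T_{\mathrm{cvx}}}

\title{Finite time gossip averaging over odd rings\\ within two rounds of the optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact averaging over a synchronous ring of $m$ agents, each of which can talk to one neighbor per round according to a schedule fixed in advance. Falsone, Margellos, Garatti and Prandini solved this problem in the optimal number $n$ of rounds for $m=2n$. For $m=2n+1$ their algorithm takes $3n$ rounds and stores two values per agent. We show that $n+4$ rounds and one stored value suffice for every odd ring. The updates are symmetric convex combinations, with explicit rational weights that depend on the edge and on the round. No algorithm can take fewer than $n+2$ rounds, whatever its memory and message size. If the two ends of an edge may use different convex weights, we attain this lower bound exactly, again with one stored value.
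\end{abstract}

\section{Introduction}\label{sec:intro}

Computing the mean of values scattered over a network is a basic step in distributed estimation, optimization and learning. Gossip algorithms carry out this step through exchanges between pairs of neighbors \cite{boyd}. In their simplest form, every agent stores a single number, and two agents that talk move their numbers toward each other by the same amount. Such symmetric updates conserve the sum of the estimates and never leave their range. They usually reach the mean only in the limit. Here we ask how many rounds of simultaneous exchanges are needed to reach it exactly when the network is a ring.

Finite time averaging without the gossip constraint is treated, for example, in \cite{sundaram,hendrickx}. Under the constraint, it is shown in \cite{shi} that symmetric updates with weight $1/2$ can succeed only if the number of agents is a power of two, and in \cite{ko} that time-varying weights remove this restriction. In \cite{takezawa,ding} a logarithmic number of rounds is obtained, using long-range links that a ring does not have.

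The work closest to ours is that of Falsone, Margellos, Garatti and Prandini \cite{falsone}. Their main theorem gives symmetric updates that average a ring of $m=2n$ agents in $n$ rounds, which is the diameter. For $m=2n+1$ they split every agent into two and run the same algorithm on the resulting even ring. This doubles the memory and takes $3n$ rounds. A better count follows from the shuffles of Angel and Holroyd \cite{angel}. Their weights, applied to the odd--even transposition network, average a path of $m$ agents in $m$ rounds (see Fact~\ref{fact:path} and Lemma~\ref{lem:motion} below). An odd ring can therefore be averaged in $2n+1$ rounds by ignoring one edge. We know of no smaller count for symmetric updates on general odd rings. On the other side, the classical telephone problem, in which messages are unlimited and every agent must learn every value, takes $n+2$ rounds on this ring \cite{farley,hedetniemi}. The known upper and lower bounds thus differ by a factor of about two.

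In this work we reduce that factor to an additive gap of two rounds. We give symmetric updates that average any ring of $2n+1$ agents in $n+4$ rounds, with one stored value per agent. The main theorem of \cite{falsone} then extends to all rings, at a cost of at most four rounds beyond the diameter. Unlike those of \cite{falsone}, our weights vary with the edge as well as with the round, and many of them equal one, so that the two agents simply trade values. We also show, by a much simpler argument, that the optimum is exactly $n+2$ when the convex updates need not be symmetric. For symmetric updates we attain $n+2$ when $m=3,5,7$. For larger odd $m$ we do not determine whether the optimum is $n+2$, $n+3$ or $n+4$.

Section~\ref{sec:setup} states the model and the earlier results that we use. Section~\ref{sec:solution} contains the two algorithms and their proofs, and Section~\ref{sec:conclusions} concludes.

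\section{Problem setup}\label{sec:setup}

The agents are numbered $1,\dots,m$, with $m\ge3$. The undirected edges are $(i,i+1)$ for $1\le i<m$, together with $(m,1)$. Agent $i$ knows $i$ and $m$, and starts from a real value $x_i(0)$. All agents must obtain
\begin{equation*}
\bar x=\frac1m\sum_{i=1}^m x_i(0).
\end{equation*}
In each round $k=1,2,\dots$ a set of pairwise disjoint edges is active (gossip constraint). The ends of an active edge $(i,j)$ exchange their values and set
\begin{equation}\label{eq:update}
\begin{aligned}
x_i(k)&=(1-\alpha_{ij}(k))\,x_i(k-1)+\alpha_{ij}(k)\,x_j(k-1),\\
x_j(k)&=(1-\alpha_{ji}(k))\,x_j(k-1)+\alpha_{ji}(k)\,x_i(k-1),
\end{aligned}
\end{equation}
with weights in $[0,1]$. The remaining agents keep their values. Active edges and weights do not depend on the data.

An update is \emph{symmetric} if $\alpha_{ij}(k)=\alpha_{ji}(k)$. A round of symmetric updates multiplies the vector of values by a symmetric doubly stochastic matrix. Let $\Ts(m)$ be the least $T$ for which symmetric updates can give $x(T)=\bar x\one$ for every $x(0)$, where $\one$ is the vector of ones. Let $\Tc(m)\le\Ts(m)$ be the same minimum over all updates \eqref{eq:update}.

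We rely on two published results. The first is Theorem~1 of \cite{falsone}, to which we add the trivial case $N=1$.

\begin{fact}[Even rings]\label{fact:even}
On a ring of $2N$ agents, activate in round $t=1,\dots,N$ the edges $(i,i+1)$ with $i\equiv t \pmod 2$, indices being taken modulo $2N$, and use the symmetric weight
\begin{equation}\label{eq:omega}
\omega_t=\begin{cases}t/(t+1),&t<N,\\ 1/2,&t=N.\end{cases}
\end{equation}
After round $N$ every agent holds the mean of the initial values.
\end{fact}

\begin{fact}[Reversals]\label{fact:path}
Place labels $1,\dots,s$ in order on the agents of a path, and reverse them by a sequence of swaps between neighbors in which every two labels are swapped exactly once. Whenever labels $a<b$ are swapped, let the two agents involved perform the symmetric update with weight
\begin{equation}\label{eq:AH}
\frac{b-a}{b-a+1}.
\end{equation}
At the end every agent holds the mean of the initial values.
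\end{fact}

Fact~\ref{fact:path} is Theorem~1 of \cite{angel} read in expectation. That theorem says that performing these transpositions independently, with probabilities \eqref{eq:AH}, yields a uniformly random permutation. The expected matrix of each random transposition is the matrix of our update, so by independence the product of the update matrices is $\one\one^\top/s$.

We also recall the lower bound from the telephone problem \cite{farley,hedetniemi}, with its short proof.

\begin{lem}[Lower bound]\label{lem:lower}
Let $m=2n+1$. Any algorithm that computes $\bar x$ at all agents with a fixed schedule obeying the gossip constraint takes at least $n+2$ rounds, regardless of its memory, messages and update rules.
\end{lem}

\begin{proof}
Since $m$ is odd, some agent $i$ is idle in round $1$. The agents that $x_i(0)$ can have influenced form an arc. This arc has one member after round $1$ and at most two after round $2$, and it gains at most two in each later round. To cover the ring after $T$ rounds we need $2(T-1)\ge 2n+1$, that is, $T\ge n+2$.
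\end{proof}

\section{Proposed solution}\label{sec:solution}

From now on $m=2n+1$ with $n\ge1$, and we write $h=n+1$.

The plan for symmetric updates is the following. We cut the ring into two halves, and split the values in each half into two interleaved groups that both have the mean of that half. One group has even size. It moves to the opposite half and is averaged on the way by Fact~\ref{fact:even}. The other group may have any size. It stays in its half and is averaged there by Fact~\ref{fact:path}. The four groups work at the same time, passing through one another. Afterwards the means of the two halves alternate regularly around the ring, and a local step combines them.

We first describe how values move, then the local step, and then the algorithms.

\subsection{Virtual ring with a dummy token}\label{sec:virtual}

As in \cite{falsone}, we pass to a virtual ring of even size, but we add only one position. The virtual ring has \emph{slots} $1,\dots,2h$, counted modulo $2h$, and each slot holds a \emph{token}. One token is a \emph{dummy}. The other $m$ tokens are \emph{real}, and a real token $a$ carries a value $y_a$. At all times, agent $i$ stores the value of the $i$-th real token in the order of slots $1,\dots,2h$.

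In a virtual round, the two tokens on each of some disjoint edges \emph{cross}, that is, they trade slots. A token that crosses the dummy keeps its value. When two real tokens cross, each receives a convex combination of their two values. We say that $a$ and $b$ cross \emph{with weight} $\alpha$ if
\begin{equation}\label{eq:cross}
(y_a,y_b)\gets\big(\alpha y_a+(1-\alpha)y_b,\ \alpha y_b+(1-\alpha)y_a\big).
\end{equation}
In particular, tokens that cross with weight $1$ keep their values.

\begin{lem}[Simulation]\label{lem:sim}
A virtual round in which the dummy does not cross the edge $(2h,1)$ amounts to one round of updates \eqref{eq:update} on the ring of $m$ agents. A crossing with weight $\alpha$ amounts to a symmetric update with weight $\alpha$.
\end{lem}

\begin{proof}
Carry out the crossings one at a time. A crossing of the dummy does not change the order of the real tokens, so it requires no action. A crossing of two real tokens exchanges their ranks and preserves all other ranks. The two ranks are consecutive, or they are $m$ and $1$, so they form an edge of the actual ring. Different crossings involve different tokens and hence give disjoint edges. Finally, in \eqref{eq:cross} the agent that stored $y_a$ now stores the new value of $b$, which is $(1-\alpha)y_a+\alpha y_b$, and likewise for its partner.
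\end{proof}

Call the edge $(p,p+1)$ \emph{scheduled} in virtual round $k$ if $p\equiv k\pmod2$. In every round each slot lies on exactly one scheduled edge. The two \emph{halves} are $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$, and the edges $(h,h+1)$ and $(2h,1)$ between them are the \emph{walls}. The reflection $p\mapsto 2h+1-p$ exchanges the halves, exchanges the two ends of each wall, and preserves the set of scheduled edges of every round.

A token is in \emph{free motion} if it always crosses its scheduled edge. It is in \emph{confined motion} if it does so except when that edge is a wall, in which case it stays put.

\begin{lem}[Trajectories]\label{lem:motion}
\begin{enumerate}
\item[(i)] A token in free motion that starts in slot $p$ is, after $k$ rounds, in slot $p+k$ if $p$ is odd and in slot $p-k$ if $p$ is even. After $h$ rounds it is in slot $p+h$.
\item[(ii)] Confined motion for $h$ rounds reverses each half, and every two tokens in confined motion in the same half cross exactly once.
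\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows by induction on $k$. Part (ii) is a standard property of the odd--even transposition network \cite{knuth}, and can be seen as follows. By reflection it suffices to treat the first half. A confined trajectory depends only on its starting slot, so we may suppose that all $h$ tokens are confined. Folding the ring onto the first half by the reflection turns free trajectories into confined ones. The token starting in slot $p\le h$ therefore ends in slot $2h+1-(p+h)=h+1-p$. Hence every pair crosses at least once. The total number of crossings is $h(h-1)/2$: for even $h$ each of the $h-1$ inner edges is scheduled $h/2$ times, and for odd $h$ each round schedules $(h-1)/2$ of them. So no pair crosses twice.
\end{proof}

\subsection{Balancing a binary pattern}\label{sec:balance}

For a word $v\in\{0,1\}^s$, call $p\in\{1,\dots,s-1\}$ a \emph{boundary} if $v_p\ne v_{p+1}$. We say that $v$ is \emph{paired} if its boundaries are exactly the odd indices in this range, or exactly the even ones. Equivalently, $v$ is a segment of $\cdots00110011\cdots$. Segments and reversals of paired words are paired.

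Given a paired word, put $c(p)=v_1+\dots+v_p$ and $\rho=c(s)/s$. We define two rounds of symmetric updates on a path of $s$ agents, and identify them with their matrices.
\begin{itemize}
\item $E(v)$ activates the edge $(p,p+1)$ for every boundary $p$, with weight
\begin{equation}\label{eq:beta}
\beta_p=(v_p-v_{p+1})\big(c(p)-\rho p\big).
\end{equation}
\item $H(v)$ activates all the other edges of the path, with weight $1/2$.
\end{itemize}
Since $v$ is paired, both rounds obey the gossip constraint.

\begin{lem}[Balancing]\label{lem:balance}
For every paired word $v$, the weights \eqref{eq:beta} lie in $[0,1]$, and
\begin{equation}\label{eq:balance}
H(v)E(v)\,v=\rho\one,\qquad v^\top E(v)H(v)=\rho\one^\top .
\end{equation}
\end{lem}

\begin{proof}
Fix a boundary $p$, let $\varepsilon=v_p-v_{p+1}\in\{-1,1\}$, and set
\begin{equation*}
f=\varepsilon\sum_{j=1}^{p}\Big(v_j-\frac12\Big),\qquad
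g=-\varepsilon\sum_{j=p+1}^{s}\Big(v_j-\frac12\Big).
\end{equation*}
Substituting $f=\varepsilon\,(c(p)-p/2)$ and $g=-\varepsilon\,(c(s)-c(p)-(s-p)/2)$ shows that
\begin{equation*}
\beta_p=\Big(1-\frac ps\Big)f+\frac ps\,g .
\end{equation*}
Read from $j=p$ downward, the terms of $f$ are $\frac12,\frac12,-\frac12,-\frac12,\dots$, repeating with period four. The same holds for the terms of $g$ read from $j=p+1$ upward. All partial sums of this sequence lie in $[0,1]$. Thus $f,g\in[0,1]$, and so $\beta_p\in[0,1]$.

Now apply $E(v)$ to the vector $v$. The sum of the first $p$ entries is affected only by the update on $(p,p+1)$, and it becomes $c(p)-\varepsilon\beta_p=\rho p$. The sum of the first $p$ entries thus equals $\rho p$ at every boundary, and also at $p=0$ and $p=s$. Consequently, the new entries have mean $\rho$ on each maximal run of equal letters of $v$. These runs have length one or two, and $H(v)$ averages precisely those of length two. This proves the first identity in \eqref{eq:balance}. The second is its transpose, because $E(v)$ and $H(v)$ are symmetric.
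\end{proof}

The first identity will finish the algorithm and the second will start it. Preparing subsets with a common mean and then averaging them separately is also a step in the construction of \cite{takezawa}, where any two agents may be linked. Lemma~\ref{lem:balance} does the preparation in two rounds between nearest neighbors.

\subsection{Odd ring with symmetric updates}\label{sec:sym}

Let $w\in\{0,1\}^h$ be the paired word with $w_1=0$ whose boundaries are the indices $q\equiv h\pmod 2$. Thus $w=001100\cdots$ for even $h$, and $w=01100\cdots$ for odd $h$. For $q=1,\dots,h$, the two tokens that start in slots $h+1-q$ and $h+q$ are given \emph{type} $w_q$. Tokens of type $1$ are called \emph{travelers}, and tokens of type $0$ \emph{residents}. The dummy starts in slot $h$, so it is a resident. The first half then corresponds to agents $1,\dots,n$, whose types form the paired word
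\begin{equation*}
w'=(w_h,w_{h-1},\dots,w_2).
\end{equation*}
The second half corresponds to agents $n+1,\dots,m$, whose types form $w$.

The real tokens are divided into four \emph{groups}, according to their type and the half in which they start. Empty groups, which occur for small $m$, are ignored. In a group of residents we label the tokens $1,2,\dots$ by increasing starting slot.

To label the travelers, note that the initial types at the ends of an edge $(p,p+1)$ other than a wall differ exactly when $p$ is even, and that slots $h$ and $h+1$ hold residents. A group of travelers therefore consists of some number $N$ of adjacent pairs $(r_i,\ell_i)$, with $2N\le h$, whose starting slots are
\begin{equation}\label{eq:slots}
p_0+4(i-1)\ \text{ for } r_i,\qquad p_0+4(i-1)+1\ \text{ for }\ell_i,\qquad i=1,\dots,N,
\end{equation}
for some odd $p_0$.

Lastly, define the word of length $m$
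\begin{equation}\label{eq:z}
z=(w_2,\dots,w_h,\ 1-w_h,\dots,1-w_1).
\end{equation}
We have $z_i=w_{i+1}$ for $i\le n$ and $z_i=1-w_{2h-i}$ for $i>n$, and in particular $z_n\neq z_{n+1}$. It follows that $z$ is paired, with boundaries at the indices $i\equiv n\pmod2$. Since $w_1=0$, it contains exactly $h=n+1$ ones.

The procedure is given in Algorithm~\ref{alg:sym}. Its virtual rounds are executed by the agents as in Lemma~\ref{lem:sim}.

\begin{algorithm}[ht]
\caption{Symmetric updates, $m=2n+1$}\label{alg:sym}
\begin{algorithmic}[1]
\STATE Apply $H(w')$ to agents $1,\dots,n$ and $H(w)$ to agents $n+1,\dots,m$\label{ln:H}
\STATE Apply $E(w')$ to agents $1,\dots,n$ and $E(w)$ to agents $n+1,\dots,m$\label{ln:E}
\FOR{virtual rounds $k=1$ \TO $h$}
\STATE Cross the tokens on every scheduled edge, except on a wall that holds two residents. For real tokens use
\STATE \quad weight $1$, if they belong to different groups;
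\STATE \quad weight \eqref{eq:AH}, if they are residents $a<b$ of one group;
\STATE \quad weight $\omega_t$ of \eqref{eq:omega} with $t=1+((j-i)\bmod N)$, if they are travelers $r_i,\ell_j$ of one group of $N$ pairs
\ENDFOR
\STATE Apply $E(z)$ to agents $1,\dots,m$, in the same communication round as virtual round $h$\label{ln:Ez}
\STATE Apply $H(z)$ to agents $1,\dots,m$\label{ln:Hz}
\end{algorithmic}
\end{algorithm}

\begin{thm}[Symmetric averaging on odd rings]\label{thm:sym}
Let $m=2n+1\ge3$. Algorithm~\ref{alg:sym} consists of $n+4$ rounds of symmetric updates \eqref{eq:update} under the gossip constraint, with rational weights in $[0,1]$ that depend on the edge and the round. It leaves $\bar x$ at every agent. Consequently,
\begin{equation*}
n+2\le\Ts(2n+1)\le n+4 .
\end{equation*}
\end{thm}

\begin{proof}
Let $\mu_1$ and $\mu_2$ be the means of the initial values of agents $1,\dots,n$ and of agents $n+1,\dots,m$, respectively.

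\smallskip
{\bf Step 1: Means of the groups.}
Consider one half, with vector of initial values $u$, type word $v\in\{w',w\}$ and proportion of travelers $\rho$. After lines~\ref{ln:H} and~\ref{ln:E} its values are $E(v)H(v)u$. By \eqref{eq:balance}, the values of its travelers add up to $\rho\one^\top u$. The total is conserved, so those of its real residents add up to $(1-\rho)\one^\top u$. When the virtual rounds begin, each group of the first half therefore has mean $\mu_1$, and each group of the second half has mean $\mu_2$.

\smallskip
{\bf Step 2: Motion of the tokens.}
The initial arrangement of types is invariant under the reflection, and so is the rule that decides which edges are crossed. By induction the arrangement is invariant after every round. In particular, the two tokens on a wall always have the same type. A traveler is thus never stopped and is in free motion, whereas a resident never crosses a wall and is in confined motion. The dummy is a resident, so Lemma~\ref{lem:sim} applies to every virtual round.

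Crossings between different groups, and crossings of the dummy, leave the values of the tokens unchanged. We can therefore follow the values of each group separately.

\smallskip
{\bf Step 3: The residents.}
By Lemma~\ref{lem:motion}(ii), every two members of a group of residents cross exactly once. When they do, they occupy adjacent slots of their half, so they are consecutive in the left-to-right order of the group. List the crossings within the group by round, ordering those of one round arbitrarily, as they involve disjoint pairs. This is a sequence of swaps as in Fact~\ref{fact:path}. On the left-to-right list of values of the group, each crossing \eqref{eq:cross} acts as the symmetric update with weight \eqref{eq:AH}. After virtual round $h$, every member thus carries the mean of the group.

\smallskip
{\bf Step 4: The travelers.}
Take a group of $N$ pairs. By \eqref{eq:slots} and Lemma~\ref{lem:motion}(i), all the $r_i$ move in the increasing direction and all the $\ell_j$ in the decreasing one. Only an $r_i$ and an $\ell_j$ can therefore cross within the group. They do so in round $k$ exactly when
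\begin{equation*}
p_0+4(i-1)+k\equiv p_0+4(j-1)+1-(k-1)\pmod{2h},
\end{equation*}
that is, when $k\equiv 1+2(j-i)\pmod h$. With $t=1+((j-i)\bmod N)$, the unique solution in $\{1,\dots,h\}$ is
\begin{equation}\label{eq:time}
k=\begin{cases}2t-1,& j\ge i,\\ 2t-1+(h-2N),& j<i.\end{cases}
\end{equation}
For fixed $i$, the first case applies when $t\le N-i+1$ and the second for larger $t$. For fixed $j$, the first case applies when $t\le j$ and the second for larger $t$. Since $h\ge2N$, the round \eqref{eq:time} is strictly increasing in $t$ along every token. Hence, with indices modulo $N$, the crossing of $r_i$ and $\ell_{i+t-1}$ is the $t$-th crossing within the group for both tokens. Its weight is $\omega_t$.

Compare this with the algorithm of Fact~\ref{fact:even}, viewed as free motion on a ring of $2N$ slots in which $r_i$ starts in slot $2i-1$ and $\ell_i$ in slot $2i$. There too, the $t$-th crossing of $r_i$ is with $\ell_{i+t-1}$ and has weight $\omega_t$. Start both processes from the same token values. By induction on $t$, each token has the same value in both after its $t$-th crossing within the group. Taking $t=N$, Fact~\ref{fact:even} shows that after virtual round $h$ every traveler carries the mean of its group.

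\smallskip
{\bf Step 5: Combining the two means.}
By Steps 1, 3 and 4, after virtual round $h$ a real token carries $\mu_1$ or $\mu_2$ according to the half in which it started. Lemma~\ref{lem:motion} gives the final positions. If $w_q=0$, the tokens from slots $h+1-q$ and $h+q$ end in slots $q$ and $2h+1-q$, respectively. If $w_q=1$, they end in slots $2h+1-q$ and $q$. Thus slot $q$ holds a token from the second half exactly when $w_q=1$, and slot $2h+1-q$ does so exactly when $w_q=0$.

The dummy ends in slot $1$, so agent $i$ stores the value in slot $i+1$. By \eqref{eq:z}, the vector of values is
\begin{equation*}
\mu_1\one+(\mu_2-\mu_1)z .
\end{equation*}
The matrices $E(z)$ and $H(z)$ fix $\one$, and $z$ has $n+1$ ones. By \eqref{eq:balance}, lines~\ref{ln:Ez} and~\ref{ln:Hz} turn this vector into
\begin{equation*}
\Big(\mu_1+\frac{n+1}{m}(\mu_2-\mu_1)\Big)\one=\frac{n\mu_1+(n+1)\mu_2}{m}\,\one=\bar x\one .
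\end{equation*}

\smallskip
{\bf Step 6: Number of rounds.}
It remains to check that virtual round $h$ and $E(z)$ together form a single round. Suppose that two real tokens cross on $(p,p+1)$ in virtual round $h$. Then $p\equiv h\pmod2$. Moreover $2\le p\le 2h-1$, because slot $1$ holds the dummy after that round. The agents involved are $i=p-1$ and $i+1$, where $1\le i<m$ and $i\equiv n\pmod 2$. So $i$ is a boundary of $z$, and the edge $(i,i+1)$ is also active in $E(z)$.

Two successive symmetric updates on one edge, with weights $\alpha$ and $\beta$, equal one symmetric update with weight
\begin{equation*}
\alpha(1-\beta)+(1-\alpha)\beta\in[0,1].
\end{equation*}
The two rounds therefore merge into one on the edges of $E(z)$. The total is $2+h+1=n+4$ rounds. All weights are rational, and they lie in $[0,1]$ by Lemma~\ref{lem:balance}. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

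Table~\ref{tab:nine} illustrates the motion for $m=9$. In this case Algorithm~\ref{alg:sym} takes $8$ rounds, against $12$ for the algorithm of \cite{falsone}.

\begin{table}[ht]
\centering
\caption{Virtual rounds for $m=9$, where $w=01100$ and $z=110011001$. Tokens are named by their starting slots, travelers are in bold, and $\circ$ is the dummy.}\label{tab:nine}
\begin{tabular}{c|ccccc|ccccc}
start & 1&2&\textbf{3}&\textbf{4}&$\circ$&6&\textbf{7}&\textbf{8}&9&10\\ \hline
$k=1$ & 2&1&\textbf{4}&\textbf{3}&$\circ$&6&\textbf{8}&\textbf{7}&10&9\\
$k=2$ & 2&\textbf{4}&1&$\circ$&\textbf{3}&\textbf{8}&6&10&\textbf{7}&9\\
$k=3$ & \textbf{4}&2&$\circ$&1&\textbf{8}&\textbf{3}&10&6&9&\textbf{7}\\
$k=4$ & \textbf{7}&$\circ$&2&\textbf{8}&1&10&\textbf{3}&9&6&\textbf{4}\\
$k=5$ & $\circ$&\textbf{7}&\textbf{8}&2&1&10&9&\textbf{3}&\textbf{4}&6
\end{tabular}
\end{table}

\begin{rem}[Small rings]\label{rem:small}
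We have $\Ts(m)=n+2$ for $m=3,5,7$, so the lower bound in Theorem~\ref{thm:sym} cannot be raised for all odd $m$. Write $(i,j)_\alpha$ for a symmetric update with weight $\alpha$, and separate rounds by semicolons. Suitable schedules are
\begin{align*}
m=3:\quad &(1,2)_{1/2};\ \ (2,3)_{2/3};\ \ (1,2)_{1/2}.\\
m=5:\quad &(1,2)_{1/2}(3,4)_{1/2};\ \ (2,3)_{1/3}(4,5)_{2/3};\ \ (3,4)_{3/5}(5,1)_{3/5};\ \ (2,3)_{1/2}(4,5)_{1/2}.\\
m=7:\quad &(1,2)_{1/2}(3,4)_{1/2}(5,6)_{1/2};\ \ (2,3)_{6/7}(6,7)_{2/3};\ \ (3,4)_{7/18}(5,6)_{1/2}(7,1)_{9/14};\\
&(1,2)_{2/3}(4,5)_{6/7}(6,7)_{4/9};\ \ (3,4)_{1/2}(5,6)_{1/2}(7,1)_{1/2}.
\end{align*}
For $m=3$, agent $3$ holds $\bar x$ after two rounds, and conservation of the sum does the rest. For $m=5,7$, let $a$, $b$ and $c$ be the initial means of agents $\{1,2\}$, $\{3,4\}$ and $\{5,\dots,m\}$. The vectors before the last round are, respectively,
\begin{gather*}
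\Big(\bar x,\ \tfrac{2a+b}{3},\ \tfrac{2a+7b+6c}{15},\ \tfrac{3a+8b+4c}{15},\ \tfrac{9a+4b+2c}{15}\Big),\\
\Big(\tfrac{3a+8b+3c}{14},\ \bar x,\ \tfrac{11a+10b}{21},\ \tfrac{a+2b+18c}{21},\ \tfrac{2a+4b+c}{7},\ \tfrac{2a+5c}{7},\ \tfrac{5a+9c}{14}\Big).
\end{gather*}
Each pair that is active in the last round has mean $\bar x$.
\end{rem}

\begin{rem}[Speed of convergence]
Fact~\ref{fact:even} and Theorem~\ref{thm:sym} give $\Ts(m)\le\lfloor m/2\rfloor+4$ for all $m\ge3$. Together with Remark~\ref{rem:small}, the theorem is strictly faster than both earlier counts, $3n$ and $2n+1$, for every odd $m\ge5$. It also applies to tori. Consider a Cartesian product of rings of sizes $m_1,\dots,m_d\ge3$, of which $d_o$ are odd. Averaging along one coordinate after another takes at most $D+4d_o$ rounds, where $D=\sum_i\lfloor m_i/2\rfloor$ is the diameter.
\end{rem}

\begin{rem}[Efficiency]
Tokens, types and labels serve only to define the schedule, and are never transmitted. The partner and the weight of agent $i$ in round $k$ are determined by $i$, $k$ and $m$. Each agent stores one estimate and sends at most one number per round, and the sum of the estimates is conserved throughout.
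\end{rem}

\subsection{Odd ring with general convex updates}\label{sec:cvx}

Without symmetry, a token can read the value of another one without altering it. The tokens moving one way can then carry data unchanged, while those moving the other way accumulate running means. This adapts the familiar circulation of data and partial sums around a ring (see, e.g., \cite{patarasuk}) to one stored value per agent.

All tokens of the virtual ring are now in free motion. For $i=1,\dots,h$, let $r_i$ start in slot $2i-1$ and $\ell_i$ in slot $2i$, and let $r_1$ be the dummy. Indices are taken modulo $h$. By Lemma~\ref{lem:motion}(i), $r_i$ crosses $\ell_{i+k-1}$ in round $k$. Partition the agents into the blocks $B_1=\{1\}$ and $B_i=\{2i-2,2i-1\}$ for $2\le i\le h$, so that $B_i$ initially holds the real tokens among $r_i,\ell_i$. Put $\sigma_i=|B_i|$. Algorithm~\ref{alg:cvx} lists all changes of token values.

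\begin{algorithm}[ht]
\caption{General convex updates, $m=2n+1$}\label{alg:cvx}
\begin{algorithmic}[1]
\STATE In round $1$, for $i=2,\dots,h$, both $r_i$ and $\ell_i$ take the mean of their two values
\FOR{rounds $k=2$ \TO $h$, and $i=2,\dots,h$ in parallel}
\STATE $j\gets i+k-1$, \quad $S\gets\sigma_i+\dots+\sigma_{i+k-2}$
\STATE $y_{r_i}\gets(S\,y_{r_i}+\sigma_j\,y_{\ell_j})/(S+\sigma_j)$
\STATE If $k=h$, then $\ell_j$ takes the same new value as $r_i$
\ENDFOR
\STATE In round $h+1$, $\ell_h$ takes the value of $r_h$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Exact optimum for convex updates]\label{thm:cvx}
Let $m=2n+1\ge3$. Algorithm~\ref{alg:cvx} leaves $\bar x$ at every agent after $n+2$ rounds of updates \eqref{eq:update}, which are not required to be symmetric. Hence $\Tc(2n+1)=n+2$.
\end{thm}

\begin{proof}
In $h+1$ rounds the dummy moves from slot $1$ up to slot $h+2\le 2h$, so it does not cross the edge $(2h,1)$. Every new value is a convex combination of the values of two crossing tokens. By Lemma~\ref{lem:sim}, the algorithm consists of $h+1=n+2$ rounds of updates \eqref{eq:update}.

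From the end of round $1$ to the start of round $h$, token $\ell_j$ carries the initial mean of $B_j$. By induction on $k\le h$, for $i\ge2$ token $r_i$ carries after round $k$ the initial mean of $B_i\cup\dots\cup B_{i+k-1}$. For $k=h$ this is $\bar x$, and in that round the partners $\ell_1,\dots,\ell_{h-1}$ of these tokens obtain it too. The only remaining real token is $\ell_h$, which crosses $r_h$ in round $h+1$ and copies its value. Lemma~\ref{lem:lower} gives the matching lower bound.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that an odd number of agents costs only a constant number of extra rounds, and no extra stored values, in exact gossip averaging over a ring, provided that the weights may depend on the edge. A ring of $2n+1$ agents can be averaged in $n+4$ rounds by symmetric convex updates, and in the optimal $n+2$ rounds by general convex updates. Symmetric updates also attain $n+2$ for three, five and seven agents. Whether they do so on every odd ring remains open.

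\begin{thebibliography}{99}

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{sundaram}
S.~Sundaram and C.~N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. American Control Conference}, 2007.

\bibitem{hendrickx}
J.~M. Hendrickx, R.~M. Jungers, A.~Olshevsky, and G.~Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' \emph{Automatica}, vol.~50, no.~2, 2014.

\bibitem{shi}
G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson, ``Finite-time convergent gossiping,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, no.~5, 2016.

\bibitem{ko}
C.-K. Ko and X.~Gao, ``On matrix factorization and finite-time average-consensus,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2009.

\bibitem{takezawa}
Y.~Takezawa, R.~Sato, H.~Bao, K.~Niwa, and M.~Yamada, ``Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2305.11420.

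\bibitem{ding}
L.~Ding, K.~Jin, B.~Ying, K.~Yuan, and W.~Yin, ``DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm,'' in \emph{Proc. ICML}, 2023, arXiv:2306.00256.

\bibitem{falsone}
A.~Falsone, K.~Margellos, S.~Garatti, and M.~Prandini, ``Finite time distributed averaging over ring networks,'' arXiv:1608.08358, 2016. Journal version: ``Finite-time distributed averaging over gossip-constrained ring networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.

\bibitem{angel}
O.~Angel and A.~E. Holroyd, ``Perfect shuffling by lazy swaps,'' \emph{Electron. Commun. Probab.}, vol.~23, 2018, arXiv:1802.05200.

\bibitem{farley}
A.~M. Farley and A.~Proskurowski, ``Gossiping in grid graphs,'' \emph{J. Combin. Inform. System Sci.}, vol.~5, 1980.

\bibitem{hedetniemi}
S.~M. Hedetniemi, S.~T. Hedetniemi, and A.~L. Liestman, ``A survey of gossiping and broadcasting in communication networks,'' \emph{Networks}, vol.~18, no.~4, 1988.

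\bibitem{knuth}
D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd~ed. Addison-Wesley, 1998, Section~5.3.4.

\bibitem{patarasuk}
P.~Patarasuk and X.~Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' \emph{J. Parallel Distrib. Comput.}, vol.~69, no.~2, 2009.

\end{thebibliography}

\end{document}
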